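# Tensor Completion for Adaptively Chosen Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time algorithms can complete a noisy low-rank tensor of order $q$ and side $n$ from about $n^{q/2}$ entries, and this is believed to be optimal. For odd $q$, the known guarantees have two limitations: (a) the observed positions may not depend on earlier outcomes, and (b) for non-uniform positions, the available tools need a sample size growing as $\varepsilon^{-4}$ for accuracy $\varepsilon$. For adaptively chosen positions, the best known method flattens the tensor and needs $n^{(q+1)/2}$ observations.

We remove both limitations. We give a deterministic polynomial-time algorithm that predicts entries chosen by an adversary, with regret $O(\sqrt{n^{q/2}T\log n})$ against all bounded tensors of constant rank. With $n^{O(\ell)}$ time, $n^{q/2}$ improves to $\ell(n/\ell)^{q/2}$. We then derive distribution-free tensor completion, consistent estimation under unknown adaptive propensities, and strong refutation of XOR systems whose scopes are chosen adaptively. Finally, we show that the exponent of $n$ is optimal for polynomial time unless random XOR can be refuted below the known threshold.

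## 1 Introduction

Many datasets are partially observed tensors in which past outcomes decide what is observed next. Consider a retailer that offers each customer one promotion every week. Sales are indexed by customer, week and promotion. The promotions are picked by a system that reacts to earlier sales, and the analyst may not know its rule. She would like to estimate what the other promotions would have sold.

Drug screening gives another example. A laboratory measures the effect of a pair of drugs on a cell line, and plans each experiment after reading the previous results. The measurements cluster around combinations that looked promising. The laboratory wants to predict each new measurement as well as the best low-rank model would.

Both examples lead to one question: how many observations does an efficient algorithm need when it has no control over which entries it sees?

For matrices, Hazan, Kale and Shalev-Shwartz [15] showed that $\tilde O(n)$ observations suffice even against an adversary. For an $n\times n\times n$ tensor, Barak and Moitra [5] showed that $\tilde O(n^{3/2})$ uniformly random entries suffice. They also gave evidence that no efficient algorithm does better. Their analysis, and the later work on arbitrary sets of positions, requires the positions to be independent of the noise. For adaptive positions, the best bound we know of comes from viewing the tensor as an $n^2\times n$ matrix, and it needs $\tilde O(n^2)$ observations. With $n$ customers, weeks and promotions, that is all the data the retailer will ever have.

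We close this gap for tensors of every order.

**Contributions**: Our main result is an online algorithm with regret
$$2^{O(q)}R\sqrt{T\,\ell\,(n/\ell)^{q/2}\log n}$$
against all tensors of atomic norm at most $R$, a class that contains the bounded low-rank tensors (Theorem 1). It takes $n^{O(q\ell)}\mathrm{poly}(T)$ time and makes no assumption on the positions or the outcomes.

It yields polynomial-time agnostic completion from $O(R^2n^{q/2}\log n/\varepsilon^2)$ samples under any distribution, and an estimator for sequential experiments with unknown propensities (Theorem 2). It also refutes semirandom $q$-XOR with adaptively chosen scopes (Theorem 3). For odd $q$, this improves the $\varepsilon^{-4}$ dependence of [16] to $\varepsilon^{-2}$ even without adaptivity. Last, we prove a conditional lower bound that matches the polynomial-time regret up to a factor $n^{o(1)}$ (Theorem 4).

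### 1.1 Related Work

Under uniform sampling, efficient tensor completion near $n^{3/2}$ entries has been studied extensively [5, 18, 20, 21]. Ghadermarzy, Plan and Yilmaz [12] used the atomic norm that we adopt to show that a number of samples linear in $n$ suffices, also under non-uniform sampling. Their estimator is not known to be computable in polynomial time. In causal inference, low-rank tensors model outcomes under several treatments [2]. Unknown propensities have been handled for tensors under structural assumptions on the propensities [27], and recently for matrices [19].

Online matrix prediction was settled up to logarithms in [15], and Christiano [8] obtained logarithm-free bounds for a closely related problem. Flattening extends these results to tensors. For even $q$ and $\ell=1$ it already gives our bound. Theorem 1 is new, as far as we know, for odd $q$ and for growing $\ell$.

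The closest technical work concerns the refutation of XOR systems, which Barak and Moitra linked to tensor completion. Raghavendra, Rao and Schramm [22] obtained the tradeoff $\ell(n/\ell)^{q/2}$ for random systems. In a *semirandom* system the scopes are arbitrary but fixed before the random signs are drawn. These were treated in [1, 13], and Hsieh, Kothari and Mohanty [16] refute them with $2^{O(q)}\ell(n/\ell)^{q/2}\log n/\varepsilon^4$ equations for odd $q$. We regard this bound, combined with the Rademacher argument of [5], as the benchmark for independent non-uniform samples. For odd $q$, these proofs prune a matrix using the complete list of scopes and then use the independence of the signs from that list. Neither step is available online.

Our proof borrows four ideas:

- Cauchy–Schwarz followed by a partial transpose [3, 5, 11].
- Grouping by heavy sets of coordinates, with the thresholds of [1, 13, 16].
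- Lifting to tensor powers [14, 22, 26].
- Matrix exponential weights with a variance correction [10, 24, 25].

The new ingredient is a potential whose weights decrease as observations arrive. The decrease pays for the variance of the matrix updates, so no pruning is needed.

## 2 Model

Fix $q\ge2$ and $n_1,\dots,n_q\ge2$. A *cell* is an element $c=(i_1,\dots,i_q)$ of $[n_1]\times\dots\times[n_q]$. A tensor is a real function on cells.

### 2.1 Outcome Model

A *sign tuple* is $x=(x_1,\dots,x_q)$ with $x_a\in\{\pm1\}^{n_a}$. For $K\subseteq[q]$ we write
$$x^K(c)=\prod_{a\in K}x_a(i_a),\qquad x(c)=x^{[q]}(c).$$
The *atomic norm* $\|X\|_M$ of [12] is the least $R$ such that $X$ equals $R$ times a convex combination of the tensors $c\mapsto x(c)$.

A sum of $r$ rank-one tensors with entries in $[-1,1]$ has atomic norm at most $r$. More generally, every tensor of CP rank or multilinear rank at most $r$ satisfies $\|X\|_M\le r^{q-1}\|X\|_\infty$ (Lemma 4). We need no further condition on incoherence or conditioning.

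### 2.2 Sequential Protocol

In round $t=1,\dots,T$, the environment reveals a cell $c_t=(i_{t,1},\dots,i_{t,q})$ and the learner predicts $\hat y_t\in\mathbb R$. The environment then reveals a convex $G$-Lipschitz loss $f_t:\mathbb R\to\mathbb R$. Cells may repeat. Cells and losses may depend arbitrarily on the past. We assume that $T$, $G$ and $R$ are known.

### 2.3 Quantities of Interest

Our main quantity is the regret
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(\hat y_t)-\min_{\|X\|_M\le R}\sum_{t=1}^Tf_t(X(c_t)).$$
For stochastic data we also bound the error of a single estimated tensor. As in [5, 15], the learner is improper: its predictions need not come from a low-rank tensor.

## 3 Estimation

Choose a level $1\le\ell\le\min_{a\ge2}n_a$. Split $K_0=\{2,\dots,q\}$ into disjoint sets $I$ and $J$, one of which may be empty. Put
$$m_a=n_a/\ell,\qquad m_K=\prod_{a\in K}m_a,\qquad Q=2^{q-1},\qquad N=\prod_{a\in K_0}n_a^\ell,\qquad \Lambda=\lceil\log_2N\rceil,$$
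and define
$$\mu=\Big\lceil\max\big\{m_I,\ m_J,\ \sqrt{n_1m_Im_J/\Lambda}\big\}\Big\rceil,\qquad d=n_1+\mu\Lambda,\qquad C_q=6Q^{5/2}.\tag{1}$$

The number $d$ plays the role of a dimension. Two cases are of most interest.

- If every $n_a=n$, take $|I|=\lfloor q/2\rfloor$. Then $d=O\big(q\,\ell\,(n/\ell)^{q/2}\log n\big)$.
- If $q=3$ and $\ell=1$, take $I=\{2\}$ and $J=\{3\}$. With $n=\max_an_a$, we get $d=O\big(n\log n+\sqrt{n_1n_2n_3\log n}\big)$.

### 3.1 Regret

**Theorem 1.** *Algorithm 1 is deterministic and takes $\mathrm{poly}(T,n_1,N)$ time. For every sequence of cells and losses,*
$$\mathrm{Reg}_T\le C_q\,GR\sqrt{dT}.$$

The proof is in Appendix A, and we outline it here. After linearizing the losses, we must compete with $\sum_tg_tx(c_t)$ for every sign tuple $x$, where $|g_t|\le1$. We split the rounds into batches whose cells share some coordinates, and bound each batch's sum through its square. The increment of this square is a quadratic form in a tensor power of $x$, so matrix exponential weights can learn it.

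The difficulty is the variance of these matrix updates. It contains squared partial sums over subsets of the batch, and an adversary who has seen the past can make them large. We therefore put all these squares into one potential, and lower their weights a little whenever their batch receives a new round. The resulting drop in the potential dominates the variance term by term. The added squares have increments of the same kind, and their variances involve only squares that are already present. The argument therefore closes.

### 3.2 The Algorithm

If $T<d$, the algorithm predicts $0$ in every round. Assume from now on that $T\ge d$.

#### 3.2.1 Grouping the Rounds

For $K\subseteq K_0$, two cells lie in the same *$K$-fibre* if they agree on every coordinate outside $K$. Define the capacities
$$\tau=T/d,\qquad \tau_K=\big\lceil\tau\max\{1,m_K/\mu\}\big\rceil .$$
Since $\tau\ge1$,
$$\tau\max\{1,m_K/\mu\}\le\tau_K\le2\tau\max\{1,m_K/\mu\}.\tag{2}$$

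A $K$-fibre is *heavy* in round $t$ if $K=K_0$, or if at least $\tau_K$ earlier rounds had their cell in it. The *type* $K_t$ of round $t$ is a smallest set $K$ for which the $K$-fibre of $c_t$ is heavy. Ties are broken in a fixed order.

Within each $K$-fibre, we cut the rounds of type $K$, in order of arrival, into *batches* of $\tau_K$ rounds. The last batch may be incomplete.

Let $\gamma$ be a batch of type $K_\gamma$, and let $K\subseteq K_\gamma$. The $K$-fibres partition $\gamma$ into *buckets of type $K$*. We write $K_\beta$ for the type of a bucket $\beta$, and treat buckets of different types as different even if they contain the same rounds. The batch $\gamma$ is itself a bucket of type $K_\gamma$. Round $t$ belongs to exactly one bucket $\beta_K(t)$ of each type $K\subseteq K_t$.

For a bucket $\beta$ in $\gamma$ and $K_\beta\subseteq K\subseteq K_\gamma$, let $\beta^K$ be the bucket of type $K$ containing $\beta$. Let $|\beta|_t$ count the rounds $s\le t$ in $\beta$. The *weight* of $\beta$ after round $t$ is
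$$w_t(\beta)=1+\sum_{K:\ K_\beta\subseteq K\subseteq K_\gamma}\Big(1-\frac{|\beta^K|_t}{\tau_K}\Big).\tag{3}$$
The type, buckets and weights of round $t$ depend only on $c_1,\dots,c_t$. They are therefore known before the prediction is made.

#### 3.2.2 Matrix Exponential Weights

For $a\in K_0$ and $i,j\in[n_a]$, define an operator on $(\mathbb R^{n_a})^{\otimes\ell}$ by
$$F^{(a)}_{i,j}=m_a\sum_{r=1}^{\ell}\mathrm{Id}^{\otimes(r-1)}\otimes e_ie_j^\top\otimes\mathrm{Id}^{\otimes(\ell-r)}.$$
On the $N$-dimensional space $\bigotimes_{a\in K_0}(\mathbb R^{n_a})^{\otimes\ell}$, define for $K\subseteq K_t$
$$A_{t,K}=\sum_{s\in\beta_K(t),\ s<t}g_s\ \bigotimes_{a\in K\cap I}F^{(a)}_{i_{s,a},\,i_{t,a}}\ \otimes\bigotimes_{a\in K\cap J}F^{(a)}_{i_{t,a},\,i_{s,a}}.$$
Here $g_s$ is the normalized negative gradient from round $s$, and the operator acts as the identity on modes outside $K$. The order of the two indices is reversed on $J$; this is the partial transpose. Finally, set
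$$H_t=\sum_{K\subseteq K_t}\frac{w_t(\beta_K(t))}{\tau_K}\big(A_{t,K}+A_{t,K}^\top\big).\tag{4}$$

**Algorithm 1** (Online Tensor Completion)

1. Set $\eta=1/(16Q^4\mu)$, $\lambda=\frac16\sqrt{T/(Q^3d)}$ and $M_0=0$.
2. For $t=1,\dots,T$:
   - Receive $c_t$, assign round $t$ to its buckets, and form $H_t$.
   - Compute $p_t=\operatorname{tr}\big(e^{M_{t-1}}\tanh(\eta H_t)\big)\big/\operatorname{tr}e^{M_{t-1}}$ and $z_t=\lambda p_t/\eta$.
   - Predict $\hat y_t=Rz_t$.
   - Receive $f_t$ and set $g_t=-f_t'(\hat y_t)/G$, where $f_t'$ is a subgradient.
   - Set $M_t=M_{t-1}+g_t\eta H_t-\ln\cosh(\eta H_t)$.

We state our bounds for exact arithmetic. All the matrices have polynomially bounded norm, so $z_t$ can be computed to within $1/T$ in polynomial time. Such errors add at most $GR$ to the regret, because inequality (5) below holds for arbitrary $g_t\in[-1,1]$.

### 3.3 Consistency

Let $X_t(c)$ be the prediction that Algorithm 1 would make in round $t$ if it were shown the cell $c$. Averaging these tensors gives an estimator.

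**Theorem 2.** *In each of the following settings, an estimate $\widehat X$ can be computed in $\mathrm{poly}(T,n_1,N)$ time.*

*(a) Suppose the pairs $(c_t,f_t)$ are i.i.d. from an arbitrary distribution, and let $L(X)=\mathbb E f_1(X(c_1))$ be finite. Then*
$$\mathbb E L(\widehat X)\le\min_{\|X\|_M\le R}L(X)+C_qGR\sqrt{d/T}.$$

*(b) Suppose the cells $c_t$ and outcomes $Y_t\in[-1,1]$ are adapted to a filtration $(\mathcal F_t)$. Assume $\mathbb E[Y_t\mid\mathcal F_{t-1},c_t]=X^\star(c_t)$, where $\|X^\star\|_\infty\le1$ and $\|X^\star\|_M\le R$. Let $\nu_1,\dots,\nu_T$ be fixed, known distributions on cells such that, almost surely,*
$$\Pr[c_t=c\mid\mathcal F_{t-1}]\ge\delta\,\nu_t(c)\quad\text{for all }t,c.$$
*Then, with $\bar\nu=\frac1T\sum_t\nu_t$,*
$$\mathbb E\sum_c\bar\nu(c)\big(\widehat X(c)-X^\star(c)\big)^2\le\frac{4C_qR}{\delta}\sqrt{\frac dT}.$$

The proof is in Appendix B. The estimator in (b) uses neither the assignment probabilities nor $\delta$.

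For the retailer, let the $T=n^2$ rounds run through the customer–week pairs. Let $\nu_t$ be uniform over the $n$ promotions for the current pair. Suppose every promotion keeps conditional probability at least $\delta/n$. Then the mean squared error over all $n^3$ outcomes is $O(R\,\delta^{-1}n^{-1/4}\log^{1/4}n)$. The bound from flattening does not tend to zero in this example.

## 4 Refutation and Hardness

A $q$-XOR system is a list of equations $x(c_t)=b_t$ with $b_t\in\{\pm1\}$. Call it *adaptively semirandom* if each $b_t$ is uniform conditionally on $c_1,b_1,\dots,c_{t-1},b_{t-1},c_t$. Thus an adversary may choose each scope after seeing all earlier signs.

**Theorem 3.** *A deterministic $\mathrm{poly}(T,n_1,N)$-time algorithm maps every system of $T$ equations to a number $\alpha$ such that no sign tuple satisfies more than a $\frac12+\alpha$ fraction of them. If the system is adaptively semirandom and $T\ge2500\,C_q^2d/\varepsilon^2$, then $\alpha\le\varepsilon$ with probability at least $0.99$.*

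The certificate also covers systems over a single set of $n$ variables, which correspond to $x_1=\dots=x_q$. So $2^{O(q)}\ell(n/\ell)^{q/2}\log n/\varepsilon^2$ equations suffice for every $q$.

In the other direction, a substantially better learner would solve a problem that is believed to be hard.

**Theorem 4.** *Fix $q$ and let every $n_a=n$. Let $T=\kappa D\le\mathrm{poly}(n)$ with $\kappa$ odd. Consider the losses $f_t(z)=|z-y_t|$ with $y_t\in\{\pm1\}$, and $R=1$. Suppose a randomized polynomial-time learner has expected regret at most $\sqrt{DT}/10$ on every fixed sequence of length $T$. Then there is a randomized polynomial-time test for systems of $D$ equations that*

- *accepts every $\frac34$-satisfiable system with probability at least $0.99$, and*
- *accepts a uniformly random system with probability at most $0.01+64/D$.*

For $q\ge3$ and $D=n^{q/2-\gamma}$ with fixed $0<\gamma<q/2-1$, it is widely conjectured that no such test exists. Sum-of-squares lower bounds support the conjecture [17, 23]. Under it, the optimal polynomial-time regret is $n^{q/4\pm o(1)}\sqrt T$ at polynomial horizons $T\ge n^{q/2}$.

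The reduction combines the idea of [5, 9] with the repetition device of [6]. Both theorems are proved in Appendix C.

## 5 Conclusion and Future Work

We showed that adaptively chosen entries do not raise the $n^{q/2}$ threshold of efficient tensor completion, up to logarithms. The same holds along the whole tradeoff between time and samples.

Three questions remain. First, our statistical rates are of order $T^{-1/2}$, and for squared loss and exactly low-rank tensors one may hope for $d/T$. Second, we do not know how to efficiently output a tensor of the target rank with the same guarantee. Third, our lower bound is conditional and does not determine the logarithmic factor.

## A Proof of Theorem 1

The number $z_t$ is a function of $c_1,g_1,\dots,c_{t-1},g_{t-1},c_t$. We prove that for all cells $c_t$, all $g_t\in[-1,1]$ and every sign tuple $x$,
$$\sum_{t=1}^Tg_t\big(x(c_t)-z_t\big)\le C_q\sqrt{dT}.\tag{5}$$

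This implies the theorem. Indeed, if $\|X\|_M\le R$, then $X/R$ is a convex combination of sign tensors, and convexity of $f_t$ gives
$$f_t(\hat y_t)-f_t(X(c_t))\le GR\,g_t\big(X(c_t)/R-z_t\big).$$

If $T<d$, then $z_t=0$ and (5) is immediate. So assume $T\ge d$ and fix $x$. Lemmas 1–3 are proved in Appendix D.

**Notation.** For a bucket $\beta$, define the partial sum
$$S_t(\beta)=\sum_{s\in\beta,\ s\le t}g_s\,x^{K_\beta}(c_s).$$
For $K'\subseteq K\subseteq K_t$, define
$$E_t(K,K')=\sum_{\substack{\beta\subseteq\beta_K(t)\\ \beta\text{ of type }K'}}S_{t-1}(\beta)^2 .$$
Put
$$h_t=\sum_{K\subseteq K_t}\frac{2w_t(\beta_K(t))}{\tau_K}\,x^K(c_t)\,S_{t-1}(\beta_K(t)),\qquad V_t=\sum_{K'\subseteq K\subseteq K_t}\frac{E_t(K,K')}{\tau_K\tau_{K'}}.\tag{6}$$
The potential is the following sum over all buckets:
$$\Psi_t=\sum_\beta\frac{w_t(\beta)}{\tau_{K_\beta}}S_t(\beta)^2 .$$
By Lemma 1(a), each of the at most $Q$ summands in (3) lies in $[0,1]$. Hence $1\le w_t(\beta)\le2Q$.

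**Step 1: the potential bounds the comparator.** The cells of a batch $\gamma$ agree outside $K_\gamma$, so $\sum_{t\in\gamma}g_tx(c_t)=\pm S_T(\gamma)$. We apply $|S|\le\lambda S^2/u+u/(4\lambda)$ with $u=\tau_{K_\gamma}$. Using $w_T\ge1$ and Lemma 1(b),
$$\sum_tg_tx(c_t)\le\sum_\gamma\Big(\frac{\lambda S_T(\gamma)^2}{\tau_{K_\gamma}}+\frac{\tau_{K_\gamma}}{4\lambda}\Big)\le\lambda\Psi_T+\frac{QT}{2\lambda}.\tag{7}$$

**Step 2: the change in the potential.** Write
$$\Psi_t-\Psi_{t-1}=\sum_\beta\frac{w_t(\beta)}{\tau_{K_\beta}}\big(S_t(\beta)^2-S_{t-1}(\beta)^2\big)-\sum_\beta\frac{w_{t-1}(\beta)-w_t(\beta)}{\tau_{K_\beta}}S_{t-1}(\beta)^2 .$$

Only the buckets $\beta_K(t)$ contribute to the first sum. It equals
$$g_th_t+g_t^2\sum_{K\subseteq K_t}\frac{w_t(\beta_K(t))}{\tau_K}\le g_th_t+\frac{2Q^2}{\tau}.$$

By (3), $w_{t-1}(\beta)-w_t(\beta)$ is the sum of $1/\tau_K$ over those $K$ with $K_\beta\subseteq K\subseteq K_t$ and $\beta\subseteq\beta_K(t)$. So the second sum equals $V_t$.

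We sum over $t$ and use $\Psi_0=0$ and $T/\tau=d$:
$$\Psi_T\le\sum_tg_th_t-\sum_tV_t+2Q^2d.\tag{8}$$

**Step 3: the drop pays for the variance.** Lemma 2 provides a unit vector $v$, depending only on $x$, such that
$$v^\top H_tv=h_t,\qquad\|H_tv\|^2\le32Q^4\mu V_t=\frac{2V_t}{\eta}$$
for all $t$. Lemma 3 and $\ln N\le\Lambda$ then give
$$\sum_tg_th_t\le\frac1\eta\sum_tg_tp_t+\frac\Lambda\eta+\sum_tV_t.$$
We substitute this into (8), and the terms $V_t$ cancel. Since $\Lambda/\eta=16Q^4\mu\Lambda\le16Q^4d$,
$$\Psi_T\le\frac1\eta\sum_tg_tp_t+18Q^4d.$$

Combining this with (7) and $z_t=\lambda p_t/\eta$ gives
$$\sum_tg_t\big(x(c_t)-z_t\big)\le18Q^4d\lambda+\frac{QT}{2\lambda}=6Q^{5/2}\sqrt{dT},$$
which is (5).

For the running time, each $H_t$ is a sum of at most $2QT$ explicit $N\times N$ matrices, and $Q\le N$. The rest of a round consists of a constant number of functions of symmetric $N\times N$ matrices. ∎

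## B Proof of Theorem 2

Both parts are online-to-batch conversions [7]. The tensor $X_t$ is determined by the first $t-1$ rounds, and $\hat y_t=X_t(c_t)$. There are at most $n_1N$ cells, so $X_t$ can be tabulated within the stated time.

**(a)** Let $\widehat X=\frac1T\sum_tX_t$. By independence, $\mathbb Ef_t(\hat y_t)=\mathbb EL(X_t)$. For any fixed $X$ with $\|X\|_M\le R$, convexity of $L$ and Theorem 1 give
$$\mathbb EL(\widehat X)\le\frac1T\sum_t\mathbb EL(X_t)\le L(X)+C_qGR\sqrt{d/T}.$$

**(b)** Let $f_t(z)=(z-Y_t)^2$ on $[-1,1]$, extended by its tangent lines outside this interval. This loss is convex and $4$-Lipschitz. It is nondecreasing on $[1,\infty)$ and nonincreasing on $(-\infty,-1]$.

Let $\widetilde X_t$ be $X_t$ with its entries clipped to $[-1,1]$. Then $(\widetilde X_t(c_t)-Y_t)^2\le f_t(\hat y_t)$, so Theorem 1 gives
$$\sum_t\Big[(\widetilde X_t(c_t)-Y_t)^2-(X^\star(c_t)-Y_t)^2\Big]\le4C_qR\sqrt{dT}.$$

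Given $\mathcal F_{t-1}$ and $c_t$, the $t$-th term has mean $(\widetilde X_t(c_t)-X^\star(c_t))^2$. The lower bound on the assignment probabilities therefore yields
$$\delta\;\mathbb E\sum_t\sum_c\nu_t(c)\big(\widetilde X_t(c)-X^\star(c)\big)^2\le4C_qR\sqrt{dT}.$$

Define $\widehat X(c)=\sum_t\nu_t(c)\widetilde X_t(c)\big/\sum_t\nu_t(c)$ when $\bar\nu(c)>0$, and $\widehat X(c)=0$ otherwise. Jensen's inequality in each cell completes the proof. ∎

## C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Run the recursion of Algorithm 1 with $g_t=b_t$, and output
$$\alpha=\frac1{2T}\Big(\sum_tb_tz_t+C_q\sqrt{dT}\Big).$$
A sign tuple $x$ satisfies a fraction $\frac12+\frac1{2T}\sum_tb_tx(c_t)$ of the equations. By (5), this is at most $\frac12+\alpha$. Negating $x_1$ negates the sum, so $\alpha\ge0$.

In an adaptively semirandom system, $z_t$ is determined before $b_t$ is drawn, so $\mathbb E[b_tz_t]=0$. Hence $\mathbb E\alpha=\frac12C_q\sqrt{d/T}\le\varepsilon/100$. Markov's inequality finishes the proof. ∎

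**Proof of Theorem 4.** Clipping predictions to $[-1,1]$ does not increase the loss. We may therefore assume $|\hat y_t|\le1$, and the loss is then $1-y_t\hat y_t$.

Let the given equations be $x(c_e)=b_e$ for $e\in[D]$. For each $e$, present the cell $c_e$ for $\kappa$ consecutive rounds. Draw the labels of these rounds uniformly among the sign sequences with majority $b_e$, independently for different $e$. Let $\Gamma$ be the expectation of $\sum_ty_t\hat y_t$ given the system.

Suppose $x$ satisfies at least three quarters of the equations. Let $\sigma$ be the expected absolute value of a sum of $\kappa$ independent signs. Khintchine's inequality gives $\sigma\ge\sqrt{\kappa/2}$. Therefore
$$\mathbb E\sum_ty_tx(c_t)=\sigma\sum_eb_ex(c_e)\ge\sqrt{DT/8}.$$
The regret bound then gives $\Gamma\ge\sqrt{DT/8}-\sqrt{DT}/10\ge\sqrt{DT}/4$.

Now suppose the system is uniformly random. Then the $T$ labels are independent uniform signs, independent of the cells. So $\sum_ty_t\hat y_t$ is a martingale with increments bounded by $1$, and $\mathbb E\Gamma^2\le T$. Hence $\Pr[\Gamma\ge\sqrt{DT}/8]\le64/D$.

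Since $|\sum_ty_t\hat y_t|\le T$, the average of $O(T)$ independent runs is within $\sqrt{DT}/16$ of $\Gamma$ with probability at least $0.99$. The test accepts if this average is at least $3\sqrt{DT}/16$. ∎

## D Additional Lemmata

**Lemma 1.** *(a) Every bucket of type $K$ contains at most $\tau_K$ rounds. (b) The batches satisfy $\sum_\gamma\tau_{K_\gamma}\le2QT$.*

*Proof.* (a) Let $\beta$ be a bucket of type $K$ in the batch $\gamma$. If $K=K_\gamma$, the claim holds by construction. Otherwise $K\subsetneq K_\gamma$. Let $t$ be the last round of $\beta$. Its type $K_\gamma$ was a smallest heavy set, so the $K$-fibre of $c_t$ was not heavy in round $t$. Fewer than $\tau_K$ earlier rounds lie in that fibre, and they include all the other rounds of $\beta$.

(b) A $K$-fibre with $u\ge1$ rounds of type $K$ has $\lceil u/\tau_K\rceil$ batches of that type. Their capacities add up to at most $u+\tau_K$. Over all types and fibres, the terms $u$ sum to $T$.

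If $K\ne K_0$, such a fibre is heavy in some round, so it contains at least $\tau_K$ rounds. The $K$-fibres are disjoint, so for this $K$ the terms $\tau_K$ sum to at most $T$.

There are $n_1$ fibres for $K_0$. By (1), $n_1m_{K_0}/\mu\le\mu\Lambda$. Hence (2) gives $n_1\tau_{K_0}\le2\tau d=2T$.

The total is at most $T+(Q-1)T+2T\le2QT$, since $Q\ge2$. ∎

**Lemma 2.** *For a sign tuple $x$, let $v_a=(x_a/\sqrt{n_a})^{\otimes\ell}$ and $v=\bigotimes_{a\in K_0}v_a$. With $h_t$ and $V_t$ as in (6),*
$$v^\top H_tv=h_t,\qquad\|H_tv\|^2\le32Q^4\mu V_t .$$

*Proof.* Let $u_a=x_a/\sqrt{n_a}$ and $\theta=1-1/\ell$, and define
$$\omega_{a,i}=\frac{m_a}{\sqrt{n_a}}\sum_{r=1}^\ell u_a^{\otimes(r-1)}\otimes e_i\otimes u_a^{\otimes(\ell-r)}.$$
Since $m_a\ell=n_a$, direct computation gives
$$F^{(a)}_{i,j}v_a=x_a(j)\,\omega_{a,i},\qquad\langle v_a,\omega_{a,i}\rangle=x_a(i),\qquad\langle\omega_{a,i},\omega_{a,j}\rangle=m_a\mathbf 1[i=j]+\theta\,x_a(i)x_a(j).\tag{9}$$

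Fix $K\subseteq K_t$. Let $s$ and $s'$ range over the rounds of $\beta_K(t)$ before $t$. By the first identity in (9),
$$A_{t,K}v=x^{K\cap I}(c_t)\sum_sg_s\,x^{K\cap J}(c_s)\bigotimes_{a\in K\cap I}\omega_{a,i_{s,a}}\otimes\bigotimes_{a\in K\cap J}\omega_{a,i_{t,a}}\otimes\bigotimes_{a\in K_0\setminus K}v_a .$$
The second identity gives $v^\top A_{t,K}v=x^K(c_t)\,S_{t-1}(\beta_K(t))$. Together with (4), this proves $v^\top H_tv=h_t$.

The third identity gives
$$\|A_{t,K}v\|^2=\prod_{a\in K\cap J}(m_a+\theta)\ \sum_{s,s'}g_sg_{s'}\,x^{K\cap J}(c_s)\,x^{K\cap J}(c_{s'})\prod_{a\in K\cap I}\Big(m_a\mathbf 1[i_{s,a}=i_{s',a}]+\theta\,x_a(i_{s,a})x_a(i_{s',a})\Big).$$

Expand the last product. In a given term, let $U\subseteq K\cap I$ be the set of modes in which the second summand is chosen, and put $K'=(K\cap J)\cup U$. The cells $c_s$ and $c_{s'}$ already agree outside $K$, and the indicators force them to agree on $K\setminus K'$. So $s$ and $s'$ lie in a common bucket of type $K'$. The signs multiply to $x^{K'}(c_s)\,x^{K'}(c_{s'})$. The sum of this term over $s,s'$ is therefore
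$$\theta^{|U|}\,\frac{m_K}{m_{K'}}\,E_t(K,K').$$

Since $0\le\theta\le1\le m_a$, the leading product is at most $Q\,m_{K\cap J}$. Thus
$$\|A_{t,K}v\|^2\le Q\sum_{K':\ K\cap J\subseteq K'\subseteq K}\frac{m_{K\cap J}\,m_K}{m_{K'}}\,E_t(K,K').$$

In this sum, $m_{K\cap J}\le m_{K'}$ and $m_{K\cap J}\le m_J\le\mu$. Hence (2) gives
$$\frac{m_K}{\tau_K}\le\frac\mu\tau,\qquad\frac{m_{K\cap J}}{m_{K'}}\le\min\Big\{1,\frac\mu{m_{K'}}\Big\}\le\frac{2\tau}{\tau_{K'}}.$$
It follows that
$$\frac{\|A_{t,K}v\|^2}{\tau_K^2}\le2Q\mu\sum_{K'\subseteq K}\frac{E_t(K,K')}{\tau_K\tau_{K'}}.\tag{10}$$

Transposing $A_{t,K}$ exchanges the roles of $I$ and $J$, because $(F^{(a)}_{i,j})^\top=F^{(a)}_{j,i}$. Since also $m_I\le\mu$, the bound (10) holds for $A_{t,K}^\top$.

Finally, (4) writes $H_tv$ as a sum of at most $2Q$ vectors, and the weights are at most $2Q$ by Lemma 1(a). Cauchy–Schwarz and (10) give
$$\|H_tv\|^2\le2Q\,(2Q)^2\sum_{K\subseteq K_t}\frac{\|A_{t,K}v\|^2+\|A_{t,K}^\top v\|^2}{\tau_K^2}\le8Q^3\cdot4Q\mu V_t=32Q^4\mu V_t.\qquad∎$$

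The next lemma is a variant of the potential argument in [10, 24].

**Lemma 3.** *Let $H_t$ be symmetric $N\times N$ matrices and let $g_t\in[-1,1]$. Define $M_t$ and $p_t$ as in Algorithm 1. Then every unit vector $v$ satisfies*
$$\sum_tg_t\,v^\top H_tv\le\frac1\eta\sum_tg_tp_t+\frac{\ln N}\eta+\frac\eta2\sum_t\|H_tv\|^2 .$$

*Proof.* For real $z$ and $|g|\le1$, convexity in $g$ gives $e^{gz}\le\cosh z+g\sinh z$. We divide by $\cosh z$ and apply the result to the eigenvalues of $\eta H_t$:
$$\exp\big(g_t\eta H_t-\ln\cosh(\eta H_t)\big)\preceq\mathrm{Id}+g_t\tanh(\eta H_t).$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. It yields
$$\operatorname{tr}e^{M_t}\le(1+g_tp_t)\operatorname{tr}e^{M_{t-1}}\le e^{g_tp_t}\operatorname{tr}e^{M_{t-1}}.$$
Therefore
$$v^\top M_Tv\le\ln\operatorname{tr}e^{M_T}\le\ln N+\sum_tg_tp_t.$$

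On the other hand, $\ln\cosh z\le z^2/2$ gives
$$v^\top M_Tv\ge\eta\sum_tg_t\,v^\top H_tv-\frac{\eta^2}2\sum_t\|H_tv\|^2 .$$
Combining the two bounds and dividing by $\eta$ proves the lemma. ∎

Bounds of the following kind appear in [12]. We include a short proof using barycentric spanners [4].

**Lemma 4.** *Suppose that in each mode the slices of $X$ span a space of dimension at most $r$, as is the case when $X$ has CP rank at most $r$. Then $\|X\|_M\le r^{q-1}\|X\|_\infty$.*

*Proof.* Assume $X\ne0$. For each mode $a\ge2$, choose a set $B_a\subseteq[n_a]$ indexing slices that form a basis of maximum volume for their span. By Cramer's rule, slice $i$ is a combination of these slices with coefficients $\phi_a(i,j)\in[-1,1]$ for $j\in B_a$. Applying this in each mode gives
$$X(i_1,\dots,i_q)=\sum_{j_2\in B_2,\dots,j_q\in B_q}X(i_1,j_2,\dots,j_q)\prod_{a=2}^q\phi_a(i_a,j_a).$$
There are at most $r^{q-1}$ terms. Each is $\|X\|_\infty$ times an outer product of vectors with entries in $[-1,1]$. By multilinearity, such an outer product is a convex combination of sign tensors. ∎
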